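\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\nn}[1]{\lVert #1\rVert_{*}}
\newcommand{\bad}{\mathcal{E}}
\newcommand{\afs}{\textsc{AllocationFromShares}\xspace}
\newcommand{\edp}{\textsc{ExactDollarPartition}\xspace}
\newcommand{\hl}{\textsc{HalvingList}\xspace}

\title{Negatively Correlated Apportionment of Unequal Shares\\
using Short Lists of Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lottery is easier to audit when all of its outcomes can be published in
advance. The apportionment rule that Aziz, Lev, Mattei, Rosenschein, and Walsh
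designed for peer selection rounds the shares of $\ell$ clusters using a list of
at most $\ell$ allocations, but it can make half of the clusters win or lose
together. Dependent rounding avoids positive correlations, but typically has
exponentially many outcomes. We ask how long the list must be if no two clusters
may be positively correlated. Carath\'eodory's theorem gives $O(\ell^2)$.

We prove that $O(H\log^7\ell)$ allocations suffice for every vector of $\ell$
non-integer shares, where $H=\max_j\min\{j^2,j/q_j\}$ and $q_j$ is the $j$th
smallest distance from a share to the integers. Quota, total size, and expected
seats are all exact. As a function of $H$, the bound is optimal up to the
logarithmic factor. For uniformly random fractional parts it is nearly linear
with high probability. When $q_j$ is of order $(j/\ell)^\gamma$ for a fixed
$\gamma\ge0$, the shortest list has length
$\ell^{\max\{1,\,2\gamma/(1+\gamma)\}}$ up to the same logarithmic factor. We
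bound the length of the list and do not analyze the time needed to find it.
\end{abstract}

\section{Introduction}

Public lotteries have long been conducted by placing the possible outcomes in an
urn, where anyone can inspect them before the draw. Randomized apportionment can
be run in the same way. The organizer publishes a list of seat allocations and
their probabilities, each group checks that it receives its share on average,
and one entry is drawn. This is possible only if the list is short.

Aziz et al.~\cite{ALMRW} made the length of this list a design goal. Their peer
selection mechanism \edp gives each of $\ell$ clusters a fractional share of $k$
slots, and their rule \afs rounds these shares using at most $\ell$ allocations.
They contrast this with dependent rounding~\cite{GKPS}, whose outcomes may be too
numerous to enumerate. However, dependent rounding has an advantage of its own:
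no two clusters are positively correlated. A research area or a political bloc
that is spread over many clusters then faces no more variance than it would under
independent coin flips. Under \afs its variance can be larger by a factor of
$\ell/2$ (Example~\ref{ex:halves}).

Can one lottery have both advantages? There are $\binom{\ell}{2}$ correlations to
control, and the usual dimension count gives a list of quadratic length. We show
that for most share vectors a nearly linear list suffices, and that a much longer
list can be needed only when many shares are close to integers.

\paragraph{Contributions}
Let $0<q_1\le\dots\le q_\ell$ be the distances from the shares to the integers,
and let
\begin{equation}\label{eq:H}
H=\max_{1\le j\le\ell}\ \min\{j^2,\ j/q_j\}.
\end{equation}
First, we show that every such share vector has a fair, pairwise negatively
correlated lottery on $O(H\log^7\ell)$ allocations (Theorem~\ref{th:main}). The
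distances may be arbitrarily small and arbitrarily unequal. For uniformly random
fractional parts, $H=O(\ell)$ with high probability. Second, we give elementary
lower bounds showing that $H$ cannot be replaced by any function of $H$ of smaller
order. Third, we combine the two to find the length of the shortest list, up to
the logarithmic factor, whenever the distances follow a power law
(Theorem~\ref{th:power}). Every exponent from $1$ to $2$ occurs, and uniformly
spread fractional parts lie exactly at the point where nearly linear lists cease
to exist.

\section{Discussion and Related Work}

Grimmett's stochastic apportionment~\cite{Grimmett} is systematic
sampling~\cite{Madow} applied to the fractional parts of the shares. Correa et
al.~\cite{Correa} drew attention to the effect of correlations on coalitions and
advocated Sampford sampling; see also~\cite{AMS}. That work concerns monotonicity
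as the shares vary. Sampford's lottery uses every allocation that respects quota.

In survey sampling, our lotteries are fixed-size designs with given inclusion
probabilities, and pairwise negative correlation is the Sen--Yates--Grundy
condition. The closest earlier result is that of Wynn~\cite{Wynn}, who used
Carath\'eodory's theorem to reduce a design to $O(\ell^2)$ samples while keeping
its pair probabilities. This is the best bound we know of for general inclusion
probabilities. Designs with at most $\ell$ samples are well
studied~\cite{DT,HET}, but come with no guarantee on the signs of the
correlations. For equal probabilities, balanced incomplete block designs are
negatively correlated, and their support sizes were studied by Foody and
Hedayat~\cite{FH}. In derandomization, Koller and Megiddo~\cite{KM} construct
sample spaces whose size is the number of constraints, and Karloff and
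Mansour~\cite{KaMa} show that unequal marginals can force large spaces when exact
limited independence is required. Spectral sparsification~\cite{BSS} approximates
a second moment matrix using $O(\ell)$ outcomes, but preserves neither the exact
marginals nor the signs of the covariances.

Our proof borrows several ideas. Correcting errors with geometrically decreasing
weights is the argument behind the open mapping theorem, and it appears in work
on the approximate Carath\'eodory problem~\cite{MPVW}. Generating bits whose
conditional means are linear in the past is a method of Qaqish~\cite{Qaqish} and
of Bondesson and Thorburn~\cite{BT}. We thin lotteries by importance sampling, in
the manner of Spielman and Srivastava~\cite{SS}, and our target correlations are
given by a formula of Durbin~\cite{Durbin}. The new ingredient is a norm, adapted
to the unequal shares, in which sampling errors are small and every small error
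can be corrected without changing the number of slots.

\section{Setup and Existing Rules}

There are $\ell\ge2$ clusters with shares $s_1,\dots,s_\ell\ge0$ that sum to an
integer $k$. A cluster with an integer share needs no rounding, so we assume that
each \emph{residue} $p_j=s_j-\lfloor s_j\rfloor$ lies in $(0,1)$. Let
$q_j=\min\{p_j,1-p_j\}$, and number the clusters so that
$q_1\le\dots\le q_\ell$. The parameter in~\eqref{eq:H} satisfies
$\ell\le H\le\ell^2$.

Following~\cite{ALMRW}, an allocation is \emph{nice} if it rounds each share up or
down and fills exactly $k$ slots. We identify it with the vector
$x\in\{0,1\}^\ell$ that marks the clusters rounded up, so
$\sum_jx_j=\sum_jp_j$. A \emph{lottery} is a distribution of a random nice
allocation $X$, and its \emph{length} is the size of its support.

\subsection{Properties of Lotteries}

\begin{description}
\item[Fairness:] $\E X_j=p_j$ for all $j$.
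\item[Negative Correlation:] $\Cov(X_i,X_j)\le0$ for all $i\ne j$.
\end{description}
We write $\lambda(p)$ for the least length of a lottery with both properties.

\subsection{Rules}

\begin{description}
\item[\afs~\cite{ALMRW}:] This rule gives a fair lottery of length at most $\ell$.

\item[Dependent Rounding~\cite{DT,Srinivasan,GKPS}:] For every $y\in[0,1]^\ell$
with an integer sum, this rule gives a random vector in $\{0,1\}^\ell$ with the
same sum, mean $y$, and nonpositive covariances between distinct coordinates.

\item[Carath\'eodory Reduction~\cite{Wynn}:] Given a lottery and $d$ real
functions of the allocation, there is a lottery of length at most $d+1$ under
which these functions have the same expectations.
\end{description}
The last two rules together give
$\lambda(p)\le1+\ell+\binom{\ell}{2}\le\ell^2$.

\begin{example}\label{ex:halves}
Let $\ell$ be a power of two and let all residues be $1/2$. The first step of \afs
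gives probability $1/2$ to rounding up the first $\ell/2$ clusters. Fairness
leaves the rest of the probability to the complementary allocation. The number of
slots won by the first half therefore has variance $\ell^2/16$, whereas negative
correlation would limit it to $\ell/8$. Here there is a classical remedy. The
nonconstant rows of the Sylvester--Hadamard matrix and their negatives give
$2(\ell-1)$ equally likely allocations, with covariance $-1/(4(\ell-1))$ between
any two clusters. This construction relies on the special value of the residues.
\end{example}

\section{\hl}

Our rule aims at a fixed matrix of negative correlations. It spends half of its
probability on a short list that has roughly these correlations. It spends a
quarter on a second list, steered so as to cancel the error of the first, an
eighth on cancelling the error of the second, and so on. After $O(\log\ell)$
rounds, a Carath\'eodory reduction with only $O(H)$ constraints finishes the list.

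\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that $\lambda(p)\le C\,H\log^7\ell$ for
every $\ell\ge2$ and every $p\in(0,1)^\ell$ with an integer sum.
\end{theorem}

The proof uses three lemmas, which need some preparation.

\subsection{Measuring the Error}

Let $L=\lceil\log_2(\ell+1)\rceil$ and $\varepsilon=c/L$, where $c\in(0,1)$ is a
small absolute constant fixed in Lemma~\ref{lem:steer}. Until that lemma is
proved, constants in $O(\cdot)$ do not depend on $c$. Since $\lambda(p)\le\ell^2$,
we may assume in the lemmas and in the proof of Theorem~\ref{th:main} that $\ell$
is sufficiently large in terms of $c$, and that $H\le\ell^2/L^7$.

Put $\sigma_0=1$ and $\sigma_j=\sqrt{p_j(1-p_j)}$ for $j\ge1$, so that
$q_j/2\le\sigma_j^2\le q_j$. If $q_j<j/H$, then~\eqref{eq:H} gives $j^2\le H$,
and so $jq_j<1$. Hence for each $j\ge1$,
\begin{equation}\label{eq:dich}
\sigma_j^2\ge\frac{j}{2H}\qquad\text{or}\qquad
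\Bigl(j\le\sqrt H\ \text{ and }\ \sigma_1^2+\dots+\sigma_j^2\le1\Bigr).
\end{equation}
Summing the first alternative over $j>\ell/2$ gives
\[
V:=\sum_{j=1}^\ell\sigma_j^2\ \ge\ \frac{\ell^2}{8H}\ \ge\ \frac{L^7}{8}.
\]

We encode $x\in\{0,1\}^\ell$ by the vector $z$ with $z_0=1$ and
$z_j=(x_j-p_j)/\sigma_j$, and a random $X$ by the corresponding $Z$. Write
$z_j^\pm=\max\{\pm z_j,0\}$ and $\kappa_j=(1-2p_j)/\sigma_j$. Checking the two
values of $x_j$ shows that, for $j\ge1$,
\begin{equation}\label{eq:id}
\begin{gathered}
z_j^+=\sigma_j+(1-p_j)z_j,\qquad z_j^-=\sigma_j-p_jz_j,\qquad
|z_j|=2\sigma_j+(1-2p_j)z_j,\\
z_j^2=1+\kappa_jz_j,\qquad \sigma_j\le|z_j|\le1/\sigma_j.
\end{gathered}
\end{equation}
Let $u=(0,\sigma_1,\dots,\sigma_\ell)/\sqrt V$ and $\Pi=I-uu^\top$. Then $x$ is
nice exactly when $u\cdot z=0$. The \emph{moment matrix} of a lottery $\nu$ is
$M(\nu)=\E_\nu ZZ^\top$, with rows and columns indexed by $0,\dots,\ell$. The
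lottery is fair and negatively correlated exactly when $M(\nu)_{0j}=0$ and
$M(\nu)_{ij}\le0$ for all distinct $i,j\ge1$.

We write $\|\cdot\|$ for the Euclidean norm and the operator norm. For a
symmetric matrix $F$, define the norm $\nn F$ as the least $t$ such that
\begin{enumerate}
\item[(a)] $\|F\|\le t/L$;
\item[(b)] $|F_{ji}|\le t\sigma_i\sigma_j/L$ for all $0\le i<j$;
\item[(c)] $\bigl(\sum_{i<j}F_{ji}^2\bigr)^{1/2}\le t\sigma_j$ for all $j\ge1$;
\item[(d)] $|(Fu)_j|\le t\sigma_j$ for all $j\ge1$.
\end{enumerate}
The sum in (c) runs only over earlier indices. A cluster with a nearly integer
share has little room to adjust to the others, so we will let it move early.

\begin{lemma}\label{lem:proj}
$\nn{\Pi F\Pi}\le4\nn F$ for every symmetric $F$.
\end{lemma}

\begin{proof}
Conditions (a) and (d) are immediate. Let $t=\nn F$ and $w=Fu$. Then
\[
\Pi F\Pi=F-uw^\top-wu^\top+(u\cdot w)uu^\top .
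\]
We have $\|w\|\le t$, and for all $j\ge0$ we have $|w_j|\le t\sigma_j$ and
$|u_j|\le\sigma_j/L$. So each of the four terms satisfies (b) and (c) with
parameter $t$.
\end{proof}

We now define the target matrix $G$. For $i\ge1$ let $\alpha_i=1/(1-2u_i^2)$, and
let $\bar\alpha=1+\sum_{i\ge1}u_i^2\alpha_i$. All diagonal entries of $G$ are
$1$, and
\[
G_{0j}=G_{j0}=0,\qquad
G_{ij}=-u_iu_j\,\frac{\alpha_i+\alpha_j}{\bar\alpha}
\qquad(i,j\ge1,\ i\ne j).
\]
Since
$\sum_{i\ge1,\,i\ne j}u_i^2(\alpha_i+\alpha_j)
=\bar\alpha-1+\alpha_j(1-2u_j^2)=\bar\alpha$, we have $Gu=0$. Since
$u_i^2\le1/V$, we have $G_{ij}=-u_iu_j(1+O(1/V))$ for $i\ne j$. Consequently
\begin{equation}\label{eq:G}
\nn{G-\Pi}=O(L/V),\qquad \nn G=O(L),\qquad
-\frac{2\sigma_i\sigma_j}{V}\le G_{ij}\le-\frac{\sigma_i\sigma_j}{2V}
\quad(1\le i<j).
\end{equation}
By~\eqref{eq:id}, for every lottery $\nu$ the difference $M(\nu)-G$ lies in the
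linear space
\[
\mathcal T=\{B\text{ symmetric}:\ Bu=0,\ B_{00}=0,\
B_{jj}=\kappa_jB_{j0}\text{ for all }j\ge1\}.
\]

We use two standard tail bounds. Let $\Sigma$ be a sum of real martingale
differences, each at most $R$ in absolute value, whose conditional variances
always sum to at most $W$. Then
$\Pr[|\Sigma|\ge t]\le2\exp(-t^2/(2W+2Rt/3))$~\cite{Freedman}. The same bound,
multiplied by $\ell+1$, holds for the norm of a sum of independent centered
symmetric matrices of order $\ell+1$, if each has norm at most $R$ and the sum of
their expected squares has norm at most $W$~\cite{Tropp}. In both cases,
\begin{equation}\label{eq:tail}
\text{the sum has size } O\bigl(\sqrt{WL}+RL\bigr)
\text{ except with probability at most }\ell^{-12}.
\end{equation}

\subsection{Steering the Correlations}

\begin{lemma}\label{lem:steer}
If $c$ is a sufficiently small absolute constant, then for every $B\in\mathcal T$
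with $\nn B\le\varepsilon$ there is a lottery $\nu$ with
$\nn{M(\nu)-G-B}\le\varepsilon/4$.
\end{lemma}

\begin{proof}
We first round the clusters one at a time, ignoring the total, and then repair
the total.

Let $A$ be the strictly lower triangular part of $B$, with rows $A_j$. Repeated
bisection of the index set writes $A$ as a sum of $L$ matrices, each consisting
of submatrices of $B$ on disjoint sets of rows and disjoint sets of columns.
Hence $\|A\|\le L\|B\|$. Also, $Bu=0$ gives
$(A^\top u)_j=-(Au)_j-B_{jj}u_j$. Therefore
\begin{equation}\label{eq:A}
\|A\|\le\varepsilon,\qquad |A_{ji}|\le\varepsilon\sigma_i\sigma_j/L,\qquad
\|A_j\|\le\varepsilon\sigma_j,\qquad |(A^\top u)_j|\le2\varepsilon\sigma_j .
\end{equation}

\paragraph{Step 1: Sequential rounding}
Set $\eta_0=1$. For $j=1,\dots,\ell$, let $\xi_j=(A\eta)_j$ if
$|(A\eta)_j|\le\sigma_j/2$, and let $\xi_j=0$ otherwise. Draw $X_j\in\{0,1\}$
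with conditional mean $p_j+\sigma_j\xi_j$, and set $\eta_j=Z_j-\xi_j$.

Since $|\sigma_j\xi_j|\le q_j/2$, each value of $X_j$ has conditional probability
at most $3/2$ times its probability under a Bernoulli$(p_j)$ law. The variables
$\eta_1,\dots,\eta_\ell$ are martingale differences, and
\begin{equation}\label{eq:cond}
|\eta_j|\le1/\sigma_j,\qquad
\E[\eta_j^2\mid\text{past}]\le\E[Z_j^2\mid\text{past}]\le3/2,\qquad
\E[\,|Z_j|\mid\text{past}]\le3\sigma_j .
\end{equation}
In particular, $\E|Z_iZ_j|\le9\sigma_i\sigma_j$ for $i\ne j$.

Let $\zeta=(I+A)\eta$. For a fixed vector $b$, put $\beta=(I+A)^\top b$, so that
$b\cdot\zeta=\beta\cdot\eta$ and $\|\beta\|\le2\|b\|$. Split $\beta\cdot\eta$
into the terms before $j$, at $j$, and after $j$. Applying~\eqref{eq:cond} and
the Cauchy--Schwarz inequality to each part gives
\begin{equation}\label{eq:mixed}
\E\bigl[\,|Z_j|\,|b\cdot\zeta|\,\bigr]=O\bigl(\sigma_j\|b\|+|\beta_j|\bigr)
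\qquad(j\ge1).
\end{equation}

\paragraph{Step 2: The exceptional event}
Let $P_\pm=\sum_{j\ge1}\sigma_jZ_j^\pm$. The surplus of slots is
\[
S=\sum_{j\ge1}(X_j-p_j)=P_+-P_-=\sqrt V\,u\cdot Z .
\]
For a large absolute constant $C_1$, let $\bad$ be the event that at least one of
the following fails:
\[
Z=\zeta,\qquad |S|\le C_1\sqrt{VL},\qquad P_+\ge V/2,\qquad P_-\ge V/2 .
\]
The $\sigma_j$ may be arbitrarily small, so we need $\bad$ to remain unlikely
when some bits take very unlikely values. Consider a \emph{forced} process, in
which at most two of the $X_j$ are set to prescribed values and all other steps
are unchanged.

For a fixed $\beta$, let $R=\max_i|\beta_i|/\sigma_i$. The forced indices and the
index $0$ contribute at most $3R$ in absolute value to $\beta\cdot\eta$, and the
other terms are martingale differences. By~\eqref{eq:tail}, we have
$|\beta\cdot\eta|=O(\|\beta\|\sqrt L+RL)$ except with probability $\ell^{-12}$.
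We apply this to the following $\ell+2$ vectors, using~\eqref{eq:A}.
\begin{itemize}
\item For $\beta=A_j$ we have $R\le\varepsilon\sigma_j/L$, and we get
$|(A\eta)_j|=O(\varepsilon\sqrt L)\sigma_j\le\sigma_j/2$. If this holds for all
$j$, then $Z=\zeta$.
\item For $\beta=(I+A)^\top u$ we have $R\le V^{-1/2}+2\varepsilon\le3/L$, and we
get $|u\cdot\zeta|=O(\sqrt L)$.
\item For $\beta=(I+A)^\top b$, where $b_0=0$ and $b_j=(1-p_j)\sigma_j$, we have
$\|\beta\|\le2\sqrt V$ and $R\le1+\varepsilon V/L$. We get
$|b\cdot\zeta|=O(\sqrt{VL}+L+\varepsilon V)\le V/4$.
\end{itemize}
For this last $b$ we have $P_+=V+b\cdot Z$, and also $P_-=P_+-S$. So $\bad$ has
probability at most $\ell^{-10}$ in every forced process, including the original
one.

The probability of an outcome in the original process is its probability in the
matching forced process, multiplied by the conditional probabilities of the
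forced values. Summing over these values gives
\begin{equation}\label{eq:bad}
\E\bigl[|Z_iZ_j|\mathbf 1_\bad\bigr]\le9\ell^{-10}\sigma_i\sigma_j
\quad(0\le i<j),\qquad
\E\bigl[Z_j^2\mathbf 1_\bad\bigr]\le2\ell^{-10}\quad(j\ge0).
\end{equation}
It follows that if $\Phi$ is a random symmetric matrix with
$|\Phi_{ij}|=O(\ell^2)|Z_iZ_j|$ for all $i,j$, then
\begin{equation}\label{eq:negl}
\nn{\E[\Phi\mathbf 1_\bad]}=O(1/\ell).
\end{equation}

\paragraph{Step 3: Moments before the repair}
The matrix $D=\E\eta\eta^\top$ is diagonal, with $D_{00}=1$ and
$D_{jj}=1+\kappa_j\E\xi_j-\E\xi_j^2$. We always have
$|(A\eta)_j|\le\ell\sigma_j$, so $\E\xi_j=B_{j0}+O(\ell^{-9}\sigma_j)$. Also
$\E\xi_j^2\le\frac32\|A_j\|^2$ and $\kappa_jB_{j0}=B_{jj}$. Thus
$D=I+\operatorname{diag}(B)+\Delta$, where $\Delta$ is diagonal with entries
$O(\varepsilon^2)$. In particular, $\|D-I\|=O(\varepsilon)$. Expanding
$(I+A)D(I+A)^\top$ gives
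\[
\E\zeta\zeta^\top-I-B=\Delta+A(D-I)+(D-I)A^\top+ADA^\top .
\]
By~\eqref{eq:A}, the left-hand sides of (a)--(d) for this matrix are
$O(\varepsilon^2)$, $O(\varepsilon^2\sigma_i\sigma_j)$,
$O(\varepsilon^2\sigma_j)$, and $O(\varepsilon^2\sigma_j)$, respectively. Its
$*$-norm is therefore $O(L\varepsilon^2)=O(c\varepsilon)$. Since
$|\zeta_j|\le2\ell|Z_j|$, and $Z=\zeta$ outside $\bad$, \eqref{eq:negl} yields
\begin{equation}\label{eq:before}
\nn{\E ZZ^\top-I-B}=O(c\varepsilon+1/\ell).
\end{equation}

\paragraph{Step 4: Repairing the total}
If $S>0$, let $\tau=S/P_+$ and $Y_j=Z_j-\tau Z_j^+$. If $S<0$, let $\tau=S/P_-$
and $Y_j=Z_j-\tau Z_j^-$. If $S=0$, let $\tau=0$ and $Y_j=Z_j$. Here $j\ge1$, and
we set $Y_0=1$. In every case $|\tau|\le1$ and $u\cdot Y=0$, and the number
$y_j=p_j+\sigma_jY_j$ lies between $X_j$ and $p_j$. So $y\in[0,1]^\ell$ has the
same sum as $p$. Let $X'$ be the dependent rounding of $y$, encoded by $Z'$, and
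let $\nu$ be the law of $X'$.

By~\eqref{eq:id}, $Y=Z-\tau\sqrt V u-\tau\Lambda Z$. Here $\Lambda$ is one of two
fixed diagonal matrices $\Lambda_+,\Lambda_-$ with entries in $[-1,1]$, chosen
according to the sign of $S$. As $Y$ is orthogonal to $u$,
\[
Y=\Pi U,\qquad\text{where } U=Z-\tau\Lambda Z .
\]
Outside $\bad$ we have $Z=\zeta$ and $|\tau|\le\theta:=2C_1\sqrt{L/V}$. Let
$F=\E[(UU^\top-ZZ^\top)\mathbf 1_{\bad^c}]$. For all vectors $a$ and $b$,
\[
|a^\top Fb|\le\theta\sum_{\Lambda',\Lambda''\in\{I,\Lambda_+,\Lambda_-\}}
\E\bigl[\,|\Lambda'a\cdot Z|\,|\Lambda''b\cdot\zeta|\,\mathbf 1_{\bad^c}\bigr].
\]
We check the four conditions in turn.
\begin{enumerate}
\item[(a)] Since $\|\E\zeta\zeta^\top\|=O(1)$, Cauchy--Schwarz gives
$\|F\|=O(\theta)$.
\item[(b)] Taking coordinate vectors gives
$|F_{ji}|=O(\theta)\E|Z_iZ_j|=O(\theta\sigma_i\sigma_j)$.
\item[(c)] Take $a=e_j$ and a unit vector $b$ supported on $\{0,\dots,j-1\}$.
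The $j$th coordinate of $(I+A)^\top\Lambda''b$ is zero, so~\eqref{eq:mixed} gives
$|a^\top Fb|=O(\theta\sigma_j)$.
\item[(d)] Take $a=e_j$ and $b=u$. The $j$th coordinate of
$(I+A)^\top\Lambda''u$ is at most $\sigma_j(1+\varepsilon\sqrt V/L)$ in absolute
value, so~\eqref{eq:mixed} gives
$|(Fu)_j|=O(\theta+\varepsilon/\sqrt L)\,\sigma_j$.
\end{enumerate}
Since $|U_j|\le2|Z_j|$, the contribution of $\bad$ is covered by~\eqref{eq:negl}.
Hence
\begin{equation}\label{eq:repair}
\nn{\E UU^\top-\E ZZ^\top}=O(L\theta+\varepsilon/\sqrt L+1/\ell).
\end{equation}

\paragraph{Step 5: The last rounding}
Since $\E[Z'\mid X]=Y$, we have $M(\nu)=\Pi(\E UU^\top)\Pi+K$. Here row and
column $0$ of $K$ vanish, and
$K_{ij}=\E[\Cov(X_i',X_j'\mid X)]/(\sigma_i\sigma_j)$ for $i,j\ge1$.

Given $X$, the bit $X'_j$ differs from $X_j$ with probability
$d_j=|y_j-X_j|\le|\tau|\sigma_j|Z_j|$, and all changes go in the same direction.
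So the conditional variance of $X'_j$ is at most $d_j$, and its conditional
covariance with $X'_i$ lies in $[-d_id_j,0]$ for $i\ne j$. Using~\eqref{eq:cond}
outside $\bad$ and~\eqref{eq:bad} on $\bad$, we obtain
\[
K_{jj}=O(\theta),\qquad 0\le-K_{ij}=O(\theta^2\sigma_i\sigma_j)\quad(i\ne j).
\]
The sum of $X'$ is constant, so $Ku=0$. Equivalently,
$\sum_{i\ne j}\sigma_i|K_{ij}|=\sigma_jK_{jj}$. The Schur test with weights
$\sigma_i$ gives $\|K\|\le2\max_jK_{jj}=O(\theta)$. Moreover,
\[
\sum_{i\ne j}K_{ij}^2=O(\theta^2\sigma_j)\sum_{i\ne j}\sigma_i|K_{ij}|
=O(\theta^3\sigma_j^2).
\]
Thus $\nn K=O(L\theta)$.

Finally, $\Pi(I+B)\Pi=\Pi+B$ and $L\theta=O(L^{-2})$. Combining the bound on $K$
with \eqref{eq:G}, \eqref{eq:before}, \eqref{eq:repair}, and
Lemma~\ref{lem:proj},
\[
\nn{M(\nu)-G-B}=O\bigl(c\varepsilon+\varepsilon/\sqrt L+L^{-2}\bigr).
\]
This is at most $\varepsilon/4$ if $c$ is small and $\ell$ is large in terms
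of $c$.
\end{proof}

\subsection{Thinning a Lottery}

From now on $c$ is fixed. Ordinary sampling would miss the allocations in which a
nearly integer share is rounded the unlikely way, so we sample those allocations
more often and give them less weight.

\begin{lemma}\label{lem:thin}
If $\nu$ is a lottery with $\nn{M(\nu)-G}\le2\varepsilon$, then there is a
lottery $\nu'$ of length $O(HL^6)$ with $\nn{M(\nu')-M(\nu)}\le\varepsilon/4$.
\end{lemma}

\begin{proof}
Write $M=M(\nu)$. By~\eqref{eq:G}, we have $\|M\|\le2$, $\nn M=O(L)$, and
$|M_{ij}|\le\sigma_i\sigma_j$ for $i\ne j$. Expanding by~\eqref{eq:id} shows
that, under $\nu$ and for $0\le i<j$,
\begin{equation}\label{eq:mom}
\E|Z_j|\le3\sigma_j,\qquad \E|Z_iZ_j|\le9\sigma_i\sigma_j,\qquad
\E Z_i^2Z_j^2\le4 .
\end{equation}
Define
\[
g(z)=1+\frac{\|z\|^2}{H}+\sum_{i=1}^{\ell}\frac{|z_i|}{i\,\sigma_i}
+\frac1H\sum_{1\le i<j\le\sqrt H}\frac{|z_iz_j|}{\sigma_i\sigma_j}.
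\]
By~\eqref{eq:mom} and $H\ge\ell$, its mean $\bar g=\E g(Z)$ is $O(L)$.

We claim that $|z_iz_j|\le2H\sigma_i\sigma_j\,g(z)$ for all $0\le i<j$. For $i=0$
this follows from the third term of $g$, and for $1\le i<j\le\sqrt H$ from the
fourth. In the remaining case, the third term gives
$|z_iz_j|\le i\sigma_ig(z)/\sigma_j$, and $i/\sigma_j^2\le2H$
by~\eqref{eq:dich}. This proves the claim.

We also have $g\ge1$ and $|z_iz_j|\le1/(\sigma_i\sigma_j)$. With
$\omega_{ij}=\min\{\sigma_i\sigma_j,H^{-1/2}\}$, these bounds and~\eqref{eq:mom}
give
\begin{equation}\label{eq:omega}
\frac{|z_iz_j|}{g(z)}\le2H\omega_{ij},\qquad
\E\frac{Z_i^2Z_j^2}{g(Z)}\le\min\{4,\,18H\sigma_i^2\sigma_j^2\}
\le18H\omega_{ij}^2 .
\end{equation}

Let $0<\delta<1$. Draw $m=\lceil\bar gHL/\delta^2\rceil$ independent allocations
$z^{(1)},\dots,z^{(m)}$ from the distribution $\nu g/\bar g$, and set
\[
\widehat M=\frac{\bar g}{m}\sum_{r=1}^m\frac{z^{(r)}z^{(r)\top}}{g(z^{(r)})}.
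\]
Then $\E\widehat M=M$. Each summand, including the factor $\bar g/m$, is positive
semidefinite and has norm at most $\delta^2/L$. So the matrix form
of~\eqref{eq:tail} applies with $R,W=O(\delta^2/L)$. By~\eqref{eq:omega}, the
scalar form applies to entry $(i,j)$ with $R=O(\delta^2\omega_{ij}/L)$ and
$W=O(\delta^2\omega_{ij}^2/L)$. Hence some choice of the sample satisfies
\[
\|\widehat M-M\|=O(\delta),\qquad
|\widehat M_{ij}-M_{ij}|=O(\delta\omega_{ij})\quad\text{for all }i<j .
\]
These bounds control (a) and (b). They also control (c), because~\eqref{eq:dich}
gives
\[
\sum_{i<j}\omega_{ij}^2\le
\min\Bigl\{\frac jH,\ \sigma_j^2\sum_{i<j}\sigma_i^2\Bigr\}\le2\sigma_j^2 .
\]
Condition (d) holds because $\widehat Mu=Mu=0$. Thus
$\nn{\widehat M-M}=O(L\delta)$.

The total weight of the sample is $\widehat M_{00}=1+O(\delta)$. Dividing by it
gives a lottery $\nu'$ of length at most $m$. Since $\nn M=O(L)$, we still have
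$\nn{M(\nu')-M}=O(L\delta)$ for small $\delta$. Take $\delta$ to be a
sufficiently small constant times $\varepsilon/L=c/L^2$. Then $m=O(HL^6)$.
\end{proof}

\subsection{Assembling the List}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Set $B_1=0$. Given $B_t\in\mathcal T$ with $\nn{B_t}\le\varepsilon$,
Lemmas~\ref{lem:steer} and~\ref{lem:thin} provide a lottery $\nu_t$ of length
$O(HL^6)$ with $\nn{M(\nu_t)-G-B_t}\le\varepsilon/2$. Set
\[
B_{t+1}=-2\bigl(M(\nu_t)-G-B_t\bigr).
\]
Then $B_{t+1}\in\mathcal T$ and $\nn{B_{t+1}}\le\varepsilon$, so the process
continues for all $t$. Since $M(\nu_t)=G+B_t-B_{t+1}/2$, the following sum
telescopes:
\[
\sum_{t\ge1}2^{-t}M(\nu_t)=G .
\]

Let $T=2L+3$, and let $\pi=\sum_{t>T}2^{T-t}\nu_t$. This is a lottery with
$\nn{M(\pi)-G}\le2\varepsilon$. By Carath\'eodory reduction, there is a lottery
$\pi'$ of length at most $1+\ell+H$ that agrees with $\pi$ on $\E Z_j$ for all
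$j$ and on $\E Z_iZ_j$ for $1\le i<j\le\sqrt H$. The output of \hl is
\[
\mu=\sum_{t=1}^T2^{-t}\nu_t+2^{-T}\pi' .
\]
It has length $O(HL^7)$, and $M(\mu)=G+2^{-T}(M(\pi')-M(\pi))$. Hence $\mu$ is
fair, and $M(\mu)_{ij}=G_{ij}<0$ for $1\le i<j\le\sqrt H$.

It remains to consider $1\le i<j$ with $j>\sqrt H$. Here
$\sigma_j^2\ge1/(2\ell)$ by~\eqref{eq:dich}. By~\eqref{eq:id}, $\E|Z_i|$ is the
same under $\pi$ and $\pi'$, and by~\eqref{eq:mom} it is at most $3\sigma_i$. So
under either lottery,
$|\E Z_iZ_j|\le3\sigma_i/\sigma_j\le6\ell\sigma_i\sigma_j$. Since $V\le\ell/4$
and $2^T\ge8\ell^2$, \eqref{eq:G} gives
\[
M(\mu)_{ij}\le\sigma_i\sigma_j\Bigl(-\frac1{2V}+\frac{12\ell}{2^T}\Bigr)
\le\sigma_i\sigma_j\Bigl(-\frac2\ell+\frac3{2\ell}\Bigr)<0 .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:random}
Choose $\ell-1$ residues independently and uniformly from $(0,1)$, and choose the
last so that the sum is an integer. With probability at least
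$1-2^{2-\sqrt\ell}$, we have $\lambda(p)=O(\ell\log^7\ell)$.
\end{corollary}

\begin{proof}
We may assume $\ell\ge4$. If $q_j<j/(20\ell)$, then at least $j-1$ of the
independent residues are within $j/(20\ell)$ of an integer. For $j\ge3$ this has
probability at most
\[
\binom{\ell-1}{j-1}\Bigl(\frac{j}{10\ell}\Bigr)^{j-1}
\le\Bigl(\frac{ej}{10(j-1)}\Bigr)^{j-1}\le2^{1-j}.
\]
Summing over $j>\sqrt\ell$ shows that $H\le20\ell$ with the stated probability.
\end{proof}

\begin{remark}
Suppose that \edp uses our lottery in place of \afs. Given the partition and the
reviews, the only uncertain agent of cluster $j$ is the one in position
$\lfloor s_j\rfloor+1$, who is selected exactly when $X_j=1$. All selection
probabilities are therefore unchanged, and the mechanism remains strategyproof.
In addition, given the partition and the reviews, the number of winners in any
set of agents has variance at most what it would be if they were selected
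independently.
\end{remark}

\section{Lower Bounds and Comparisons}

\subsection{When a Long List Is Necessary}

The first bound below uses a classical fact about vectors at non-acute angles.
The second shows why nearly integer shares are costly.

\begin{theorem}\label{th:lower}
Every $p\in(0,1)^\ell$ with an integer sum satisfies $\lambda(p)\ge\ell/2+1$. If
moreover $\sum_{j:\,q_j\le\rho}q_j\ge4$, then $\lambda(p)\ge1/(3\rho^2)$.
\end{theorem}

\begin{proof}
Take a fair, negatively correlated lottery of length $m$. The functions $X_j-p_j$
are nonzero vectors with pairwise nonpositive inner products in the
$(m-1)$-dimensional space of mean-zero functions on the support. There are at
most $2d$ such vectors in dimension $d$. Indeed, projecting orthogonally to one
of them keeps the other inner products nonpositive and annihilates at most one
other vector, so the claim follows by induction on $d$. Hence $\ell\le2(m-1)$.

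For the second bound, note that replacing $X$ by $\mathbf 1-X$ preserves
covariances. So we may assume that the set $J=\{j:p_j\le\rho\}$ has
$w=\sum_{j\in J}p_j\ge2$. The number $N=\sum_{j\in J}X_j$ has mean $w$ and
variance at most $w$. By Cantelli's inequality,
\[
\Pr[N\le1]\le\frac{w}{w+(w-1)^2}\le\frac23 .
\]
An allocation with $N\ge2$ rounds up two clusters $i,j\in J$, so its probability
is at most $p_ip_j\le\rho^2$. These allocations have total probability at least
$1/3$.
\end{proof}

\begin{example}\label{ex:tight}
Let $d$ be an integer with $3\le d\le(\ell-2)/4$. Take $4d$ residues equal to
$1/d$, and choose the others in $[1/3,2/3]$ with an integer sum. Then
$\max\{4d^2,\ell\}\le H\le\max\{4d^2,3\ell\}$, and
\[
\lambda(p)\ge\max\{d^2/3,\ \ell/2\}\ge H/12 .
\]
So Theorem~\ref{th:main} is optimal, up to its logarithmic factor, at every order
of magnitude of $H$ between $\ell$ and $\ell^2$. In particular, the worst case
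over all shares is $\Theta(\ell^2)$.
\end{example}

The bounds also match for every share vector whose distances follow a power law.

\begin{theorem}\label{th:power}
Fix $\gamma\ge0$ and $0<a\le b$. Let $h=\ell^{\gamma/(1+\gamma)}$ and
$\chi=\max\{1,2\gamma/(1+\gamma)\}$. If $p\in(0,1)^\ell$ has an integer sum and
$a(j/\ell)^\gamma\le q_j\le b(j/\ell)^\gamma$ for all $j\ge h$, then
\[
\lambda(p)=\Omega(\ell^\chi)\qquad\text{and}\qquad
\lambda(p)=O(\ell^\chi\log^7\ell),
\]
with constants depending only on $\gamma$, $a$, and $b$.
\end{theorem}

\begin{proof}
Note that $\ell^\chi=\max\{\ell,h^2\}$ and $\ell^\gamma=h^{1+\gamma}$. For $j<h$
we have $j^2<h^2$. For $j\ge h$ we have $j/q_j\le\ell^\gamma j^{1-\gamma}/a$,
which is at most $\ell/a$ if $\gamma\le1$ and at most $h^2/a$ if $\gamma>1$. Thus
$H=O(\ell^\chi)$, and Theorem~\ref{th:main} gives the upper bound.

For $j\ge h$ we also have $q_j\ge a/h$. Let
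$j^*=\lceil h\rceil+\lceil4h/a\rceil$, which is at most $\ell$ when $\ell$ is
large. Then $q_1+\dots+q_{j^*}\ge4$ and $q_{j^*}=O(1/h)$.
Theorem~\ref{th:lower} with $\rho=q_{j^*}$ gives
$\lambda(p)=\Omega(\max\{\ell,h^2\})$.
\end{proof}

Such vectors exist for every $\gamma$ and every even $\ell$: take the residues
$t_i$ and $1-t_i$, where $t_i=\frac12(2i/\ell)^\gamma$ and $1\le i\le\ell/2$.
Evenly spaced residues have $\gamma=1$, which is the largest value with $\chi=1$.

\subsection{Comparison with Dependent Rounding}

Dependent rounding has a property stronger than pairwise negative
correlation~\cite{Srinivasan,GKPS}. Every set $J$ of clusters is entirely rounded
up with probability at most $\prod_{j\in J}p_j$, and entirely rounded down with
probability at most $\prod_{j\in J}(1-p_j)$. Theorem~\ref{th:main} cannot be
extended to this property. Apply the two inequalities to the clusters that an
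allocation $x$ rounds up and down, and multiply them. This gives
\[
\Pr[X=x]^2\le\prod_j(1-q_j)\le\exp\Bigl(-\sum_jq_j\Bigr).
\]
Any lottery with the stronger property thus has length at least
$\exp(\frac12\sum_jq_j)$. For every family in Theorem~\ref{th:power}, this is
exponential in $\ell$.

\section{Conclusion}

Short lists and pairwise negative correlation are compatible for most share
vectors, at a polylogarithmic cost over the $\ell$ allocations of \afs. Shares
that crowd near the integers can force longer lists, and for power laws we have
found the exact exponent.

Our bounds do not match for every vector. If all residues equal $r/\ell$, with
$4\le r\le\ell/2$, they place $\lambda(p)$ between $\Omega(\ell+\ell^2/r^2)$ and
$O((\ell^2/r)\log^7\ell)$. We have also not optimized the logarithmic factor or
analyzed the running time, and the improvement over the quadratic bound is
asymptotic. It would be interesting to know whether $O(\ell)$ allocations suffice
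for uniformly random residues.

\end{document}
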